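\documentclass{amsart}
\usepackage{amsmath, amsfonts, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}[theorem]{Property}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\leA}{\le_A}
\newcommand{\BQP}{\textup{BQP}}
\newcommand{\SSP}{\textup{SSP}}
\newcommand{\TAP}{\textup{3AP}}
\newcommand{\SUB}{\textup{SUB}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}

\title{Boolean quadratic polytopes as faces of subgraph polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $H$ be a graph with $n$ vertices, none of them isolated.
We consider the convex hull of the edge sets of all copies of $H$
in the complete graph $K_N$, where $N \ge 2n$.
We prove the following alternative for every $k \ge 2$.
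Either a face of this polytope is affinely equivalent to the Boolean
quadratic polytope in $k$ variables, or deleting $k^{O(1)}$ vertices of $H$
leaves only isolated vertices and isolated edges, and these edges are attached
to the deleted vertices in only $k^{O(1)}$ ways.
In the second case, for polynomially bounded integer weights, a copy of
minimum weight can be found in randomized time $N^{k^{O(1)}}$.
Consequently, if 3-satisfiability in $v$ variables requires circuits of size
$2^{v^{\Omega(1)}}$, then Boolean quadratic polytopes are affinely reduced
to the polytopes of every class of graphs for which this problem is strongly
NP-hard. Any other family with this property is affinely reduced to
Boolean quadratic polytopes.
\end{abstract}

\maketitle

\section{Introduction}

In 1989, Padberg~\cite{Padberg} described the basic facial structure of the
\emph{Boolean quadratic polytope} $\BQP_k$, the convex hull of the points
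$(z_i z_j)_{i \le j}$ with $z \in \{0,1\}^k$.
Later this polytope was found on the boundary of many other polytopes
of NP-hard problems.

We use the language of Maksimenko~\cite{Special}.
The notation $p \leA q$ means that $p$ is affinely equivalent to a face
of $q$, possibly to $q$ itself.
A family $P$ is \emph{affinely reduced} to a family $Q$, written
$P \propto_A Q$, if each $p \in P$ satisfies $p \leA q$ for some $q \in Q$
of dimension polynomial in $\dim p$.
By~\cite{Special}, the family $\BQP$ is affinely reduced to stable set,
3-assignment, quadratic assignment, knapsack and traveling salesman polytopes,
among others. Linear ordering polytopes were added in~\cite{LOP}.

These results treat one problem at a time.
They leave open whether hardness itself forces such faces to appear.
We study this question for a large class of problems.
Fix a graph $H$ with $n$ vertices and no isolated vertices, the \emph{pattern}.
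The problem is to find a copy of $H$ of minimum weight in a complete graph
$K_N$ with weighted edges.
Matchings, cycles, cliques, trees of a given shape and packings of a given
graph are examples of patterns.
The \emph{subgraph polytope} $\SUB_N(H)$ is the convex hull of the
characteristic vectors of the edge sets of all copies.
We put $\SUB(H) = \SUB_{2n}(H)$. This is a face of $\SUB_N(H)$ for every
$N \ge 2n$. For a class $\cH$ of patterns let
$\SUB(\cH) = \{\SUB(H) \mid H \in \cH\}$.

The closest earlier work concerns computational complexity.
Kirkpatrick and Hell~\cite{KH} proved that partitioning a graph into copies
of a fixed graph is NP-complete when the latter has a component with at least
three vertices.
Papadimitriou and Yannakakis~\cite{PY} related the complexity of finding
a shortest spanning tree of a given shape to the number of vertices that must
be deleted to leave maximum degree at most one.
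Jansen and Marx~\cite{JM} showed that the same number separates the easy and
the hard cases of unweighted subgraph isomorphism for hereditary classes
of patterns. Their hardness proof passes to a convenient induced subgraph,
which is not possible when $H$ is prescribed.
On the polyhedral side, $\SUB_N(H)$ is a projection of the polytopes of
Onn~\cite{Onn}, and those have Boolean quadratic faces~\cite{Maps}.
But a projection need not preserve faces.

We need one parameter. For $Z \subseteq V(H)$, the \emph{label} of a vertex
outside $Z$ is the set of its neighbors in $Z$.
The \emph{type} of an edge of $H - Z$ is the unordered pair of the labels
of its ends.
Let $\kappa(H)$ be the least $t$ for which there is a set $Z$ with $|Z| \le t$
such that $H - Z$ has maximum degree at most one and its edges have
at most $t$ types. In this paper we prove the following.

\begin{theorem}
\label{ThMain}
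There is an absolute constant $C$ such that for every pattern $H$
and every $k \ge 2$
$$
  \kappa(H) \ge k^C \quad\Longrightarrow\quad \BQP_k \leA \SUB(H).
$$
\end{theorem}

When $\kappa(H)$ and the weights are small, known matching techniques solve
the problem (theorem~\ref{ThAlg}).
So, for small weights, large Boolean quadratic faces are the only obstacle
to fast randomized optimization.

\begin{corollary}
\label{CorMain}
\textup{(a)} Let $k \ge 2$ and $\BQP_k \not\leA \SUB(H)$.
For integer weights of absolute value at most $\Omega$, a copy of $H$
of minimum weight in $K_N$ can be found in randomized time
$N^{O(k^C)} \Omega^{O(1)}$.

\textup{(b)} Assume that for some $\varepsilon > 0$ and all large $v$,
3-satisfiability in $v$ variables has no circuits of size $2^{v^\varepsilon}$.
If the problem is strongly NP-hard for a class $\cH$ of patterns,
then $\BQP \propto_A \SUB(\cH)$.
\end{corollary}

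No condition is imposed on the class $\cH$.
The conclusion is about faces themselves, and not about their projections.
This is the main difficulty: when vertices of $H$ are moved, their edges can be
recombined into unintended copies of $H$, and all such copies must be cut off.
Note also that the distance from a matching does not describe all hard patterns.
Our results cover some patterns that become matchings after deleting only
$O(\log n)$ vertices.

The plan is as follows.
Section~\ref{sec:Faces} contains tools for recognizing faces.
Sections~\ref{sec:Minor}--\ref{sec:Match} construct faces for five kinds
of patterns.
In section~\ref{sec:All} we show that these kinds exhaust the patterns with
large $\kappa(H)$. Section~\ref{sec:Resume} lists consequences and limitations.

\section{Subgraph polytopes and their faces}
\label{sec:Faces}

We identify a polytope with its vertex set, and a copy with its
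characteristic vector. The vertices of $K_N$ are called \emph{slots}.
A copy \emph{covers} a slot if it has an edge there.
Each occurrence of $\poly$ stands for a suitable polynomial that does not
depend on the pattern.

Let $\SSP(\Gamma)$ be the stable set polytope of a graph $\Gamma$.
The 3-assignment polytope $\TAP_m$ consists of the 0/1-vectors
$z = (z_\sigma)$, $\sigma \in [m]^3$, with
\begin{equation}
\label{eq:3AP}
  \sum_{\sigma \colon \sigma_p = i} z_\sigma = 1, \qquad p \in [3],\ i \in [m].
\end{equation}
Throughout, $m \ge 2$ and $M = m^3$.

\begin{theorem}[{\cite[Theorems 5 and 14]{Special}}]
\label{ThKnown}
For every $k \ge 2$ there are a graph $\Gamma$ with $O(k^2)$ edges and
no isolated vertices, and a number $m = O(k^2)$, such that
$\BQP_k \leA \SSP(\Gamma) \leA \TAP_m$.
\end{theorem}

Let $Y$ be a nonempty set of copies of a pattern, and let $\bar Y$ be the
smallest face containing $Y$.
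The union of the members of $Y$ is the \emph{host}.
An edge common to all of them is \emph{fixed}.
The next fact is used constantly.

\begin{property}
\label{PrTight}
An affine inequality that is valid on $\bar Y$ and tight on $Y$ is tight
on $\bar Y$. In particular, every member of $\bar Y$ lies in the host
and contains the fixed edges.
\end{property}

Valid inequalities can be obtained from nonlinear invariants of the pattern.

\begin{lemma}
\label{LemPhi}
Let $\phi$ be a function on the nonnegative integers.
Suppose that for every slot $s$ an affine function $\ell_s$ satisfies
$\ell_s(X) \le \phi(\deg_X s)$ on $\bar Y$, with equality on $Y$.
Then equality holds on $\bar Y$ for every $s$.
\end{lemma}

\begin{proof}
The sum $\sum_s \phi(\deg_X s)$ is the same for all copies.
Apply property~\ref{PrTight} to the sum of the inequalities.
\end{proof}

A host edge at $s$ is a \emph{witness} of $s$ if it belongs to every member
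of $Y$ that covers $s$. A fixed edge is a witness of both its ends.

\begin{lemma}
\label{LemWit}
Suppose that each slot $s$ of the host has the same degree $d_s$ in all
members of $Y$ that cover it. Suppose also that it has a witness or is covered
by all members of $\bar Y$.
If $X \in \bar Y$ covers $s$, then $X$ contains all witnesses of $s$
and $\deg_X s = d_s$.
\end{lemma}

\begin{proof}
Let $y_s$ be the coordinate of an arbitrarily chosen witness of $s$,
and let $y_s = 1$ if there is none.
Lemma~\ref{LemPhi} with $\phi(j) = \min(j,1)$ and $\ell_s = y_s$ shows that,
on $\bar Y$, $y_s$ indicates whether $s$ is covered.
Now apply it with $\phi(j) = j^2$ and $\ell_s = 2 d_s \deg s - d_s^2 y_s$.
\end{proof}

\begin{definition}
Let $G$ be a pattern and $Q$ a polytope. Let $\varphi_z$, $z \in Q$,
be injections of $V(G)$ into the slots.
A vertex $v$ \emph{visits} $s$ if $\varphi_z(v) = s$ for some $z$.
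A slot with two or more visitors is \emph{shared}.
The family $\varphi$ is a \emph{scheme} for $(G,Q)$ if the following holds.
\begin{enumerate}
\item[(S1)] The indicators $[\varphi_z(v) = s]$ are affine in $z$,
and $z \mapsto \varphi_z(G)$ is an affine equivalence of $Q$ with its image.
\item[(S2)] In the bipartite graph joining the shared slots to their visitors,
each component is a path or a star centered at a slot.
\end{enumerate}
A scheme is \emph{facial} if it uses at most $2|V(G)|$ slots and the copies
$\varphi_z(G)$ form a face of $\SUB(G)$.
\end{definition}

If $G$ is an induced subgraph of $H$, we extend $\varphi_z$ to $V(H)$.
Each remaining vertex is \emph{frozen}: it always occupies its own new slot,
with which we identify it.
The next lemma removes all freedom in the edges between moving and frozen
vertices.

\begin{lemma}
\label{LemStr}
Let $G$ be an induced subgraph of $H$ and let $\varphi$ be a scheme for $(G,Q)$.
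Let $\cL$ be a nonempty set of graphs on $V(H)$ that are isomorphic to $H$
and differ from $H$ only in edges between $G$ and frozen vertices.
If $\{\varphi_z(L) \mid z \in Q,\ L \in \cL\}$ is a face of $\SUB(H)$,
then $Q \leA \SUB(H)$.
\end{lemma}

\begin{proof}
For frozen $r$ and $v \in V(G)$ let $L_r(v) \in \{0,1\}$ indicate the edge
$rv$ in $L$.
Consider a path $v_0 s_1 v_1 \ldots s_l v_l$ from (S2) with $l \ge 2$.
A \emph{break} of $L_r$ on it is an index $j \in [l]$ with
$L_r(v_{j-1}) \ne L_r(v_j)$.
Take a member of $\cL$ with the least total number of breaks.
Let $\cL^0$ consist of the members that have as many breaks as this one
for each $r$ and each path.
For $L \in \cL^0$ let the vector $c(L)$ list, for each $r$,
the breaks on each path in increasing order and the sum of $L_r$ over each star.
Choose $L^* \in \cL^0$ with $c(L^*)$ of maximum Euclidean norm.

By (S1), the set $Y = \{\varphi_z(L^*) \mid z \in Q\}$ is affinely equivalent
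to $Q$. Let $X \in \bar Y$. Then $X = \varphi_z(L)$ with $L \in \cL$,
and $z$ is an affine function of $X$. Hence
$$
  \varepsilon_{rs} = x_{rs} - \sum_v [\varphi_z(v) = s]\, L^*_r(v)
$$
is affine in $X$ and vanishes on $Y$.
It equals $L_r(v) - L^*_r(v)$ if $v$ occupies $s$, and $0$ if $s$ is vacant.
If $L^*_r$ is constant on the visitors of $s$, then $\varepsilon_{rs}$ does not
change sign, so it vanishes on $\bar Y$.
Thus $L_r(v) \ne L^*_r(v)$ is possible only if $v$ occupies the center of a star,
or a slot $s_j$ where $j$ is a break of $L^*_r$.

On a star with center $s$ the sum changes by $\varepsilon_{rs}$.
On a path, a change at the occupant of $s_j$ shifts the break $j$ to $j-1$
if the occupant is $v_{j-1}$, and to $j+1$ if it is $v_j$.
The shift equals $\varepsilon_{r s_j}$ if $L^*_r(v_j) = 0$,
and $-\varepsilon_{r s_j}$ otherwise.
The breaks of $L_r$ are the indices in $[l]$ that receive an odd number
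of the breaks of $L^*_r$. So their number does not grow, and by minimality
no break is lost.
Two breaks cannot exchange places, since a vertex would then occupy two slots.

Therefore $L \in \cL^0$, and $c(L)$ is an affine function on $\bar Y$.
The inequality $\langle c(L^*), c(L) \rangle \le \|c(L^*)\|^2$ is valid
on $\bar Y$ and tight on $Y$. So it is tight on $\bar Y$, which gives
$c(L) = c(L^*)$. Then all $\varepsilon_{rs}$ vanish, and $X \in Y$.
\end{proof}

Given a threshold $D$, we call the vertices of degree greater than $D$
\emph{hubs}.

\begin{lemma}
\label{LemHub}
Let $Z$ be the set of hubs of $H$, and let $G$ be a union of components
of $H - Z$, each with at least two vertices.
Let $\cL$ consist of all graphs on $V(H)$ that are isomorphic to $H$,
have hub set $Z$, and differ from $H$ only in edges between $G$ and $Z$.

\textup{(a)} Let $Y$ consist of images of members of $\cL$ in which the vertices
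outside $G$ are frozen. Then every $X \in \bar Y$ has hub set $Z$,
and its covered nonfrozen slots induce a copy of $G$.

\textup{(b)} If $(G,Q)$ has a facial scheme, then $Q \leA \SUB(H)$.
\end{lemma}

\begin{proof}
(a) A copy maximizes $\sum_{s \in Z} \deg s$ exactly when its hub set is $Z$.
So $X$ has hub set $Z$, and on the covered slots $X - Z$ is isomorphic to $H - Z$.
All host edges at frozen vertices outside $Z$ are fixed.
These vertices form the same components in both graphs, and we cancel them.

(b) Let $Y = \{\varphi_z(L) \mid z \in Q,\ L \in \cL\}$. It uses at most
$2n$ slots. By (a), an inequality defining the face $\{\varphi_z(G)\}$ of
$\SUB(G)$ is valid on $\bar Y$, hence tight there.
So $\bar Y = Y$, and lemma~\ref{LemStr} applies.
\end{proof}

\section{Patterns with a large clique minor}
\label{sec:Minor}

As in the treatment of quadratic assignment polytopes in~\cite{Special},
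we arrange $k$ independent binary choices.
Here the work lies in proving that they form a face.

\begin{theorem}
\label{ThMinor}
If $H$ has a $K_t$ minor with $t = 2k(k+3)$, then $\BQP_k \leA \SUB(H)$.
\end{theorem}

\begin{proof}
Extend the branch sets to a partition of their component and merge them in pairs.
We obtain $k(k+3)$ connected sets $B_i$, each with at least two vertices.
For $i \ne j$ let $e_{ij} > 0$ be the number of edges between $B_i$ and $B_j$.

Let $J_1, \ldots, J_k$ be disjoint nonempty index sets, to be chosen below,
and let $A_a = \bigcup_{i \in J_a} B_i$.
Give $A_a$ two disjoint sets of slots, its \emph{sheets} $0$ and $1$.
Freeze all other vertices.
For $z \in \{0,1\}^k$ let $X_z$ be the copy with each $A_a$ on sheet $z_a$.
Its coordinates have degree at most two in $z$ and include all $z_a$ and
$z_a z_b$. So $Y = \{X_z\}$ is affinely equivalent to $\BQP_k$.

Each frozen vertex has a fixed edge.
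An edge from a slot of a sheet to the same sheet, or to a frozen vertex,
is a witness of that slot.
Let $X \in \bar Y$. By lemma~\ref{LemWit}, each sheet is covered entirely
or not at all, and each covered slot has the same degree as in $H$.
Let $1 + u_a$ be the number of covered sheets of $A_a$.
Put $w_i = u_a$ for $i \in J_a$, and $w_i = 0$ for the other indices.
Summing degrees over a frozen $B_i$, summing them over a covered copy of $B_i$,
and counting vertices, we get
\begin{align}
  \sum_{j \ne i} e_{ij} w_j &= 0 && \text{if $B_i$ is frozen,} \label{eq:M1}\\
  \sum_{j \notin J_a} e_{ij} w_j &\ge 0 && \text{if $i \in J_a$ and $u_a \ge 0$,}
    \label{eq:M2}\\
  \sum_a u_a |A_a| &= 0. \label{eq:M3}
\end{align}
If $u = 0$, then $X$ is contained in some $X_z$, and so equals it.
It remains to choose the sets $J_a$ so as to force $u = 0$.

Write $E[I',I]$ for the matrix of the numbers $e_{ij}$ with $i \in I'$, $j \in I$.
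Take the largest $\rho \le k$ for which there are disjoint sets $I, I'$
of size $\rho$ with $E[I',I]$ nonsingular.
If $\rho = k$, let the $J_a$ be the singletons of $I$.
Then \eqref{eq:M1} gives $u = 0$.

Let $\rho < k$, and let $K$ be the complement of $I \cup I'$. The matrix
$$
  F = (f_{ij}) = E[K,I]\, E[I',I]^{-1} E[I',K]
$$
has rank less than $k$.
By the maximality of $\rho$, we have $f_{ij} = e_{ij}$ for $i \ne j$.
Choose disjoint sets $J_a \subseteq K$ of size $k+1$.
Each principal submatrix $F[J_a,J_a]$ has a positive row sum.
Indeed, otherwise its quadratic form at $\xi$ is at most
$-\sum_{i<j} e_{ij} (\xi_i - \xi_j)^2$.
Then its kernel contains only constant vectors, although it has dimension
at least two.

Equations \eqref{eq:M1} for $i \in I'$ give $\sum_{j \in K} f_{ij} w_j = 0$
for all $i \in K$.
Suppose that $u_a = 1$, and let $i \in J_a$ have a positive row sum. Then
$$
  \sum_{j \notin J_a} e_{ij} w_j = - \sum_{j \in J_a} f_{ij} < 0,
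$$
contrary to \eqref{eq:M2}. So $u \le 0$, and \eqref{eq:M3} gives $u = 0$.
\end{proof}

\section{Patterns with many components}
\label{sec:Comp}

We use components in which one vertex has two possible positions.
This device is due to Kirkpatrick and Hell~\cite{KH}.

\begin{theorem}
\label{ThComp}
Let $\Gamma$ have $g$ edges and no isolated vertices.
Let $G$ have $7g$ components, all with the same number $f \ge 3$ of vertices.
Then $(G, \SSP(\Gamma))$ has a facial scheme.
\end{theorem}

\begin{proof}
Assign a component, called a \emph{piece}, to each pair $P = (a,e)$,
where $a$ is an end of an edge $e$ of $\Gamma$.
Order the pieces with the same $a$ cyclically, and let $P^+$ follow $P$.
Let $P'$ be the other piece with the same $e$.
Number the vertices of $P$ by $j \in [f]$, and give $P$ two sheets of slots,
$(P,0,j)$ and $(P,1,j)$. Form the ordered pairs of slots
$$
  \bigl((P,1,1), (P,0,2)\bigr), \quad
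  \bigl((P,1,3), (P^+,0,1)\bigr), \quad
  \bigl((P,1,2), (P',1,2)\bigr),
$$
taking the last pair once for each edge. These $5g$ pairs are disjoint.
Assign to each pair one of the remaining components, called a \emph{relay}.
In each relay choose a \emph{free} vertex that is not a cut vertex.
The rest of the relay, its \emph{core}, never moves.

For a stable set $z$, put the piece $(a,e)$ on sheet $z_a$.
The pieces never take both slots of a pair.
Put each free vertex on the first slot of its pair if that slot is vacant,
and on the second otherwise.
Each indicator is a constant, $z_a$ or $1 - z_a$, and (S1) holds.
The components in (S2) are paths. Each of them passes, through free vertices,
from vertex $3$ of the predecessor of $P$ to vertices $1, 2$ of $P$,
then to vertices $2, 1$ of $P'$, and ends at vertex $3$ of the predecessor of $P'$.

Let $Y$ be this set of copies and let $X \in \bar Y$.
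A core is connected by fixed edges, and every component of $X$ has $f$ vertices.
So the component of a core has exactly one further slot, which belongs to its pair.
Each of the other $2g$ components lies in one sheet and fills it.
Two sheets joined by a pair cannot both be filled.
By the pairs of the first kind, each piece has exactly one filled sheet.
By those of the second kind, its number $z_a$ depends only on $a$.
By those of the third kind, $z$ is a stable set.

Counting edges shows that $X$ contains all host edges inside its components.
So $z_a$ is a coordinate of $X$, and so is the indicator that a free vertex takes
its second slot. If the first slot belongs to a piece $(a,e)$, this indicator
is at least $z_a$. Equality holds on $Y$, hence on $\bar Y$. Thus $X \in Y$.
\end{proof}

\section{Connected patterns of small degree}
\label{sec:Conn}

In this section $G$ is connected and has maximum degree at most $D$, $D \ge 2$.
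For $S \subseteq V(G)$ let $\langle S \rangle$ consist of $S$ and all vertices
whose neighbors all lie in $S$.
Note that $G - \langle S \rangle$ has no isolated vertices.

\begin{definition}
Let $S$ be a connected set of vertices.
Let $g_1, \ldots, g_4$ be edges that are disjoint from $S$, adjacent to $S$,
and at pairwise distance at least $3$.
Then $A = \langle S \cup g_1 \cup g_2 \cup g_3 \rangle$ is a \emph{spider}.

A \emph{corridor} of length $\lambda$ consists of $\lambda$ consecutive vertices
of an induced path $P$ with the following property.
Every vertex outside $P$ that is adjacent to one of them has all its neighbors
among three consecutive vertices of $P$.
\end{definition}

\begin{lemma}
\label{LemSpider}
If $G$ has $(D+1)^{15} M$ spiders at pairwise distance at least $3$,
then $(G, \TAP_m)$ has a facial scheme.
\end{lemma}

\begin{proof}
A spider $A$ consists of three pairwise nonadjacent \emph{terminals}
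$T_p = \langle g_p \rangle$, $p \in [3]$, and the remaining \emph{body} $B$.
The body contains $S$, and each of its other vertices has a neighbor in $S$.
So $B$ is connected. It has a neighbor outside $A$, namely an end of $g_4$.

A terminal, together with the degrees of its vertices in $G$, is described
by five numbers. These are the degrees of the ends of $g_p$ and the numbers
of further vertices with each of the three possible neighborhoods.
Choose spiders $A_\sigma$, $\sigma \in [m]^3$, that agree in all fifteen numbers.
The vertices outside them do not move.
Each such vertex is adjacent to at most one chosen spider,
and therefore has a neighbor that does not move.

Create slots for a copy $A^0_\sigma$ of each spider, a copy $B^1_\sigma$ of each
body, and copies $T(p,i)$, $i \in [m]$, of the $p$th terminal.
If $z_\sigma = 0$, put $A_\sigma$ on $A^0_\sigma$.
Otherwise put its body on $B^1_\sigma$ and its terminals on $T(p,\sigma_p)$.
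By \eqref{eq:3AP}, each $T(p,i)$ is used exactly once, so its edges are fixed.
This is a scheme with at most $2|V(G)|$ slots,
and the components in (S2) are stars.

Let $Y$ be its set of copies and let $X \in \bar Y$.
All host edges at a slot of $A^0_\sigma$ or $B^1_\sigma$ are witnesses of it.
By lemma~\ref{LemWit}, each of these sets is either present with all its edges
or not covered at all, and all degrees are the intended ones.
Put $z_\sigma = 0$ if $A^0_\sigma$ is present, and $z_\sigma = 1$ otherwise.

Let $r \notin A_\sigma$ have $j \ge 1$ neighbors in $A_\sigma$.
Besides its fixed edges, $r$ has $j$ host edges to $A^0_\sigma$ and $j$ others,
and it uses exactly $j$ in total.
So the latter $j$ edges are all present if $z_\sigma = 1$,
and all absent otherwise.
Taking $r$ adjacent to the body, we see that $B^1_\sigma$ is present exactly
when $z_\sigma = 1$.
Let $\alpha \ge 1$ edges leave the $p$th terminal in $G$.
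The degrees in $T(p,i)$ give $\alpha \sum_{\sigma_p = i} z_\sigma = \alpha$.
Hence $z \in \TAP_m$ and $X \in Y$.
\end{proof}

The next proof uses an exclusive-or switch of the kind familiar from
reductions to Hamiltonian cycles~\cite{GJT, Papadimitriou}.

\begin{lemma}
\label{LemCorr}
Let $\lambda = 5(22M+1)(D+1)^{10}$. If $G$ has a corridor of length $\lambda$
and at least $m^2 (D+1) \lambda$ vertices, then $(G, \TAP_m)$ has a facial scheme.
\end{lemma}

\begin{proof}
Cut the corridor into groups of five vertices.
A \emph{station} consists of the three middle vertices of a group and the
vertices outside $P$ whose neighbors all lie among these three.
It is described by ten numbers: three degrees, and the numbers of further
vertices with each of the seven possible neighborhoods.
Choose stations $T_0, \ldots, T_t$, in this order along $P$, that agree
in these numbers, where $t = 19M + 3m \le 22M$.

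For $i < j$ let $G_{ij}$ consist of the vertices of $P$ strictly between $T_i$
and $T_j$ and their neighbors outside $P$.
This set is connected, and all edges leaving it go to $T_i \cup T_j$.
The first path vertex of $T_j$ is its \emph{entry}, and the last is its
\emph{exit}. For $j \ge 1$, the entry of $T_j$ and the exit of $T_{j-1}$ have
neighbors outside their stations, and all of these lie in $G_{j-1,j}$.

We build a digraph from blocks joined in series at junction nodes.
For each $\sigma \in [m]^3$ and $p \in [3]$ take three nodes $a, b, c$,
the \emph{switch} $(\sigma,p)$.
\begin{enumerate}
\item There is a block for each $\sigma$, with two routes.
The short route is one arc. The long route passes the switches
$(\sigma,1), (\sigma,2), (\sigma,3)$, each in the order $a, b, c$.
\item There is a block for each $(p,i)$, with one route for each $\sigma$
such that $\sigma_p = i$.
This route passes the switch $(\sigma,p)$ in the order $c, b, a$.
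\end{enumerate}
Consider a Hamiltonian path from the first junction to the last.
It passes each switch as $abc$ or as $cba$, since $b$ has no other neighbors.
So it follows one route through each block, and it uses exactly one
of the two routes through each switch.
Let $z_\sigma$ indicate the short route of $\sigma$.
Then these paths correspond bijectively to the points $z \in \TAP_m$,
and each arc has indicator $z_\sigma$ or $1 - z_\sigma$.

Distribute $T_0, \ldots, T_t$ in order. Give one station to each junction,
nine to each block of the first kind, and $3m^2$ to each block of the second kind.
Within a block, give each route its own stations, one for each of its inner
nodes, in increasing order.
Each arc thus leads from some $T_i$ to some $T_j$ with $i < j$.
Create slots for one copy of the station at each node.
For each arc create slots for a copy of $G_{ij}$, attached to the copies
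at its ends as in $G$. The vertices outside $G_{0t}$ do not move.
Every Hamiltonian path now gives a copy of $G$. Let $Y$ be the set of these copies.
Condition (S1) is clear. Each vertex visits at most one shared slot,
so (S2) holds. At most $(D+1)\lambda$ vertices move, and each visits at most
$m^2$ slots. So at most $2|V(G)|$ slots are used.

Let $X \in \bar Y$. The edges inside the copy at a node are fixed,
and all host edges at a slot of an arc are witnesses of it.
By lemma~\ref{LemWit}, each arc is present entirely or not at all,
and all degrees are the intended ones.
The degrees of entries and exits show that exactly one present arc enters each
node except the first, and exactly one leaves each node except the last.
A directed cycle of present arcs would make $X$ disconnected.
So the present arcs form a Hamiltonian path, and $X \in Y$.
\end{proof}

\begin{theorem}
\label{ThConn}
If $G$ is connected, has maximum degree at most $D$, and has at least
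$\poly(m,D)$ vertices, then $(G, \TAP_m)$ has a facial scheme.
\end{theorem}

\begin{proof}
By lemma~\ref{LemCorr} we may assume that there is no corridor of length
$\lambda$. Put $\beta = 3D^7$.
Among more than $\beta$ vertices one can choose four at pairwise distance
at least $7$.
Let $U_0$ be a connected set with at least
$\lambda' = \beta(\beta+1)(\lambda+1)$ vertices.
We claim that some spider lies within distance $4$ of $U_0$.

Let $U = \langle U_0 \rangle$, and take a breadth-first search tree of $G[U]$.
Suppose that some level $j$ has more than $\beta$ vertices. Then $j \ge 2$.
Choose four distant vertices on it and take the edges to their parents.
With the union $S$ of the levels up to $j-2$, they define a spider.

Otherwise $G[U]$ has a shortest path $P$ with at least $(\beta+1)(\lambda+1)$
vertices. Call a vertex of $P$ \emph{bad} if it is adjacent to an edge of $G - P$.
If there are more than $\beta$ bad vertices, four distant ones give a spider
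with $S = P$.
If not, $P$ has $\lambda$ consecutive vertices that are not bad.
A neighbor $v \notin P$ of one of them has all its neighbors in $P$.
Since $G - U$ has no isolated vertices, $v \in U$.
As $P$ is a shortest path, these neighbors lie among three consecutive vertices.
We have found a corridor, which was excluded. This proves the claim.

Root a spanning tree of $G$ and repeatedly cut off a minimal rooted subtree
with at least $\lambda'$ vertices.
We obtain disjoint connected sets of size between $\lambda'$ and $D\lambda'$
that cover all but fewer than $\lambda'$ vertices.
Each of them is within distance $10$ of at most $D^{12}\lambda'$ others.
So for $|V(G)| \ge \poly(m,D)$ we can choose $(D+1)^{15} M$ of them at pairwise
distance at least $11$. Apply the claim and lemma~\ref{LemSpider}.
\end{proof}

\section{Sparse patterns with many hubs}
\label{sec:Hubs}

\begin{theorem}
\label{ThHubs}
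Let $\delta \ge 1$ be an integer such that every subgraph of $H$ with $v$
vertices has at most $\delta v$ edges.
Let $Z$ be the set of hubs for $D = 500 \delta^4 M^2$.
Let $W$ be the set of vertices in the components of $H - Z$ with at least
three vertices.
If $|Z| \ge D|W|$ and $|Z| \ge \poly(m,\delta)$, then $\TAP_m \leA \SUB(H)$.
\end{theorem}

\begin{proof}
Call a vertex \emph{plain} if it lies outside $W$ and has degree at most $2\delta$.
Let $S$ be the set of vertices outside $Z \cup W$ that are not plain.
Each of them has at least $2\delta$ neighbors in $Z$.
So $H[Z \cup S]$ has between $2\delta|S|$ and $\delta(|Z| + |S|)$ edges.
Hence $|S| \le |Z|$, and there are at most $2\delta|Z|$ such edges.
On average, a hub therefore has at most $4\delta + D|W|/|Z| \le 5\delta$
neighbors that are not plain.
Half of the hubs have at most $10\delta$.
Among them choose at least $|Z|/(22\delta)$ pairwise nonadjacent
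\emph{candidates}.

\emph{Step 1: selection.} Put $\Lambda = 16\delta^2 M$.
We find candidates $h_\sigma$, $\sigma \in [m]^3$, called \emph{centers},
and for each of them a set $S_\sigma$ of $\Lambda$ plain neighbors.
Call a vertex or slot \emph{marked} if its degree equals the degree
of some center in $H$. We require the following.
\begin{enumerate}
\item[(i)] No marked vertex has neighbors in two of the sets $S_\sigma$.
\item[(ii)] All vertices of the sets $S_\sigma$ have the same degree,
the same number $w$ of marked neighbors, and the same number ($0$ or $1$)
of neighbors of degree one.
\end{enumerate}
The \emph{signature} of a plain neighbor of $h$ consists of its degree,
its number of neighbors of degree $\deg h$, and its number of neighbors
of degree one. There are at most $\gamma = 8\delta^2$ signatures.
Put $q = 9\delta^2 \gamma M \Lambda$. We may assume that there are $q^2$
candidates. Then $q$ of them have distinct degrees, or $q$ have equal degrees.

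Suppose that the degrees are distinct.
For each $h$ choose a set $S_h$ of $\Lambda$ plain neighbors with one signature.
Draw an arc from $h$ to $h' \ne h$ if a vertex of $S_h$ has a neighbor
of degree $\deg h'$. Outdegrees are at most $2\delta\Lambda$.
So there is an independent set of $q/(4\delta\Lambda+1) \ge \gamma M$ candidates.

Suppose that the degrees all equal $d$.
We choose $\gamma M$ pairs $(h, S_h)$ one by one.
Let $F$ be the set of vertices of degree $d$ adjacent to the sets chosen so far.
Then $|F| \le 2\delta \gamma M \Lambda$.
The plain neighbors of $F$ have total degree at most $2\delta d |F|$.
So at most $4\delta|F| < q$ candidates are adjacent to $d/2$ or more of them.
Any other candidate has more than $d/2 - 10\delta \ge \gamma\Lambda$ plain
neighbors that are not adjacent to $F$. In particular, it was not chosen before.
Take it, with $\Lambda$ such neighbors of one signature.

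In both cases keep $M$ pairs with the same signature. Then (i) and (ii) hold.

\emph{Step 2: the scheme.}
In each $S_\sigma$ choose three \emph{feet}, numbered by $p \in [3]$,
so that no two feet are adjacent.
This is possible, since a plain vertex has at most one neighbor outside $Z$.
Let $G$ be induced by the centers, the feet, and the \emph{leaves},
by which we mean the neighbors of feet that have degree one.
By (i), each component of $G$ contains one center.

If $z_\sigma = 0$, put the component of $h_\sigma$ on its own set of slots,
with $h_\sigma$ on a slot $h^0_\sigma$.
If $z_\sigma = 1$, put $h_\sigma$ on a new slot $h^1_\sigma$, its $p$th foot
on a slot $e(p,\sigma_p)$, and the leaf of that foot, if any, on a slot
$e'(p,\sigma_p)$.
This is a scheme for $(G,\TAP_m)$ with at most $14M$ slots.
Together with the frozen vertices it uses at most $n + M + 6m \le 2n$ slots.

Let $U$ be the set of unmarked frozen neighbors of feet.
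Let $\cL$ consist of all graphs on $V(H)$ that are isomorphic to $H$,
have the same degree as $H$ at every vertex, and differ from $H$ only in edges
between the feet and $U$.
By lemma~\ref{LemStr}, it is enough to show that
$Y = \{\varphi_z(L) \mid z \in \TAP_m,\ L \in \cL\}$ is a face.
Let $X \in \bar Y$.

\emph{Step 3: large degrees.}
The degree of a frozen vertex in $X$ differs from its degree in $H$ by at most
$14M$. It does not differ at all if the vertex has no neighbor in $G$.
The slots of feet, of leaves and of plain vertices have degree at most
$20\delta M$ in the host.
At most $16\delta M$ frozen neighbors of $G$ are not plain.
Since $20\delta M + 16\delta M(28M+1) < D$, there is an integer $\theta$ with
$20\delta M < \theta \le D$ that differs from the degree of each of them
by more than $14M$.
So each slot other than $h^0_\sigma, h^1_\sigma$ is either \emph{low},
with degree at most $\theta$ throughout $\bar Y$, or \emph{high},
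with degree greater than $\theta$ throughout $\bar Y$. High slots are frozen.

A slot of a center of degree $d$ has exactly $d > \theta$ host edges.
Apply lemma~\ref{LemPhi} with $\phi(j) = \min(j,\theta)$.
Take $\ell_s = \deg s$ for low slots, $\ell_s = \theta$ for high slots,
and $\ell_s = (\theta/d) \deg s$ for slots of centers.
We conclude that each slot of a center has all its host edges or none.

Apply the lemma again with $\phi(j) = \max(j-\theta,0)^2$.
Now $\phi(\deg s)$ is affine on $\bar Y$ for low slots and for slots of centers.
For a high slot take the tangent to $\phi$ at its degree in $H$.
We conclude that high slots have the same degrees as in $H$.
Thus the marked slots of $X$ are the marked frozen vertices of $H$
and the covered slots of centers.

\emph{Step 4: one slot for each center.}
Let $X$ cover $1 + u_\sigma$ of the slots $h^0_\sigma, h^1_\sigma$.
By step~3, $u$ is affine on $\bar Y$.
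Let $\omega(s)$ be the number of marked neighbors of $s$.
A covered slot of $h_\sigma$ has $\omega_X = \omega_H(h_\sigma)$.
A frozen vertex $r$ has
$\omega_X(r) = \omega_H(r) + \sum_{h_\sigma \sim r} u_\sigma$,
where $\sim$ denotes adjacency in $H$.
The sum of the squares of $\omega$ is the same in $X$ and in $H$. Hence
$$
  \ell(u) + \sum_{r \text{ frozen}} \Bigl( \sum_{h_\sigma \sim r} u_\sigma \Bigr)^2
  + \sum_{s \text{ a slot of a foot}} \omega_X(s)^2 = 3Mw^2
$$
for a fixed linear form $\ell$.
If $u_\sigma \ne 0$, then by (i) the frozen vertices of $S_\sigma$ contribute
$\Lambda - 3 > 12\delta^2 M \ge 3Mw^2$ to the first sum. So $\ell(u) < 0$.
Thus $\ell(u) \le 0$ on $\bar Y$, with equality only for $u = 0$.
By property~\ref{PrTight}, $u = 0$.
Let $z_\sigma$ indicate that $h^1_\sigma$ is covered.

\emph{Step 5: the assignment equations.}
Compare the nonzero values of $\omega$ in $X$ and in $H$.
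They agree on frozen vertices and on centers.
So $\omega_X \in \{0,w\}$ on all slots of feet.
The unshared slot of a foot of $h_\sigma$ has exactly $w$ host edges to slots
that can be marked, and one of them goes to $h^0_\sigma$.
So it has all of these edges if $z_\sigma = 0$, and none if $z_\sigma = 1$.

Let $z_\sigma = 1$, and let $r$ be a marked frozen neighbor of a foot
of $h_\sigma$. By (i), $r$ is adjacent to no foot of another center.
Its degree is unchanged, so it uses all its host edges to the slots
$e(p,\sigma_p)$. Using (i) once more, we get
$$
  w \sum_{\sigma_p = i} z_\sigma \le \omega_X(e(p,i)) \le w.
$$
By property~\ref{PrTight}, equations \eqref{eq:3AP} hold.

It follows that $X$ covers all shared slots.
It also covers every frozen vertex. Indeed, a vertex adjacent only to feet
is not a hub, so it is a leaf; hence each frozen vertex has a fixed edge
or is adjacent to a center.
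At every other slot, the images of the edges of $G$ are witnesses.
By (ii) and lemma~\ref{LemWit}, the covered nonfrozen slots of $X$ induce
$\varphi_z(G)$, and all degrees are the intended ones. Thus $X \in Y$.
\end{proof}

\section{Patterns close to a matching}
\label{sec:Match}

\begin{theorem}
\label{ThTypes}
Let $Z$ be the set of hubs of $H$ for some threshold, and let $q = |Z|$.
If the isolated edges of $H - Z$ have at least $\poly(m,q)$ types,
then $\TAP_m \leA \SUB(H)$.
\end{theorem}

\begin{proof}
There are at least two types, so $q \ge 1$.
We move $\rho = m + 2M$ isolated edges of $H - Z$ with distinct types,
chosen below. They are $m$ \emph{main} edges, numbered by $[m]$,
and \emph{relays} $(\sigma,p)$ with $\sigma \in [m]^3$, $p \in [2]$.
The $2\rho$ slots for them are $r(\sigma,p)$, $s(\sigma,p)$ and $e(p,i)$.
One end of the relay $(\sigma,p)$ always occupies $r(\sigma,p)$.
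Its other end occupies $s(\sigma,p)$ if $z_\sigma = 0$,
and $e(p,\sigma_p)$ if $z_\sigma = 1$.
In the latter case the main edge number $\sigma_3$ occupies
$s(\sigma,1), s(\sigma,2)$.
The set $Y$ of these copies is affinely equivalent to $\TAP_m$.

Let $X \in \bar Y$. By lemma~\ref{LemHub}(a), $X$ has hub set $Z$ and induces
a perfect matching on the $2\rho$ slots.
Let $z_\sigma$ indicate the edge $s(\sigma,1)s(\sigma,2)$.
Then $r(\sigma,p)$ is matched as described above,
and \eqref{eq:3AP} holds for $p = 1,2$.
It remains to show that the slots have the intended labels and that
\eqref{eq:3AP} holds for $p = 3$.

Let the vector $\mu_X$ count the isolated edges of $X - Z$ of each type.
It is obtained from $\mu_H$ by permuting $Z$. Put $a = 9 q^6 \rho$.

\emph{Case 1: there are $a$ types, no two of which have a common label.}
We use the standard halving argument.
The orbit of $\mu_H$ has at most $q!$ vectors.
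Repeatedly choose a coordinate on which the remaining vectors differ,
and keep those with its rarest value.
After at most $q^2$ steps one vector is left.
After permuting $Z$, we may assume that it is $\mu_H$.
So $\mu_H$ is determined within its orbit by its values on a set
$\mathcal{T}$ of at most $q^2$ types.

Split the cube $2^Z$ along its coordinates in order, and stop at any part
that contains no label occurring in $\mathcal{T}$.
This gives at most $2q^3 + 1 \le 3q^3$ subcubes.
A part with more than one element contains no such label.
Order the two labels in each of the $a$ types.
Choose $\rho$ types whose first labels lie in one part $K_1$ and whose second
labels lie in one part $K_2$. Both parts have more than one element.
Let the relay $(\sigma,p)$ move its $p$th end,
and let a main edge put its $p$th end on $s(\sigma,p)$.

On $Y$ the label of each of the $2\rho$ slots stays in one of the subcubes
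$K_1, K_2$. So the same holds on $\bar Y$.
Thus $\mu_X$ and $\mu_H$ agree on $\mathcal{T}$, and $\mu_X = \mu_H$.
Each chosen type therefore occurs exactly once on these slots.
The label of $r(\sigma,p)$ is constant and occurs in only one chosen type.
So its partner has the intended label.

For $h \in Z$ let $b \in \{0,1\}$ indicate whether $h$ is adjacent to the moving
end of the relay $(\sigma,p)$. On $\bar Y$ we now have
$$
  0 \le x_{h,\,s(\sigma,p)} - b(1 - z_\sigma) \le z_\sigma.
$$
One of these inequalities is tight on $Y$, hence on $\bar Y$.
So the main edges also have the intended labels.
Each of their types occurs once, which is \eqref{eq:3AP} for $p = 3$.

\emph{Case 2: there are no such $a$ types.}
Then a set of at most $2a$ labels meets all types.
Let $d(S)$ be the number of types that contain the label $S$.
At most $2a$ labels have $d(S) > 2a$.
Take $2a+1$ consecutive intervals of $\rho$ integers, starting at $2a+1$.
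One of them, say $[d^* - \rho, d^*)$, contains no value of $d$.
Call $S$ \emph{popular} if $d(S) \ge d^*$.
Popular labels exist if there are at least $2a(2a+1)(\rho+1)$ types.

Among the popular labels, consider those carried by the fewest ends of isolated
edges. Among these choose $S_0$ with the most edges of type $\{S_0,S_0\}$.
Since $d^* > \rho$, we can choose $\rho$ types $\{S,S_0\}$ with $S \ne S_0$.
Let each relay move its end with label $S_0$.
Let the main edge number $i$, of type $\{S_i,S_0\}$, put its end with label
$S_0$ on $s(\sigma,2)$.
On $\bar Y$ all labels are then constant, except at the slots $s(\sigma,1)$.
The label there can differ from $S_0$ only on $S_{\sigma_3} \triangle S_0$.
Let $y_\sigma \in [0,1]$ be the fraction of this set on which it differs.
This is an affine function.

In $X$ the label $S_0$ lies in at least $d^* - \rho$ types,
so it is popular in $X$.
By its choice, it is carried by at least as many ends as in $H$.
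Hence at most $m$ of the numbers $y_\sigma$ are nonzero,
and $\sum y_\sigma \le m$. This is tight on $Y$, hence on $\bar Y$.
So $y$ is a 0/1-vector with $m$ ones, and $S_0$ is carried by exactly as many
ends as in $H$.

By the second part of the choice, $X$ has no new edge of type $\{S_0,S_0\}$.
Thus $y \ge z$, and since $\sum z_\sigma = m$, we get $y = z$.
So all labels are the intended ones, and $\mu_X$ is affine on $\bar Y$.
Since $\|\mu_X\| = \|\mu_H\|$, property~\ref{PrTight} applied to
$\langle \mu_H, \mu_X \rangle \le \|\mu_H\|^2$ gives $\mu_X = \mu_H$.
This yields \eqref{eq:3AP} for $p = 3$.
\end{proof}

If there are few types, the problem becomes an exact matching problem.
The following is the argument of~\cite{PY} and~\cite[Theorem 2.3]{JM},
adapted to our parameter.

\begin{theorem}
\label{ThAlg}
For integer weights of absolute value at most $\Omega$, a copy of $H$
of minimum weight in $K_N$ can be found in randomized time
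$N^{O(\kappa(H)+1)} \Omega^{O(1)}$.
\end{theorem}

\begin{proof}
Find a set $Z$ attaining $\kappa(H)$ by exhaustive search,
and try all its placements.
Join every two remaining slots by one edge for each type and each orientation
of that type.
Add a node for each isolated vertex of $H - Z$ and $N - n$ dummy nodes,
and join the new nodes to all remaining slots.
Weight each edge by the cost of the placement it represents,
including the edges to $Z$.
Copies of $H$ correspond to perfect matchings with the prescribed number
of edges of each type.
These numbers and the total cost can be encoded as digits of one integer weight
of magnitude $N^{O(\kappa(H)+1)} \Omega$.
A perfect matching of a given weight can be found in randomized time polynomial
in the size of the graph and the magnitude of the weights~\cite{MVV}.
Try all values of the cost.
\end{proof}

\section{Arbitrary patterns}
\label{sec:All}

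\begin{proof}[Proof of theorem~\ref{ThMain}]
Suppose that $\BQP_k \not\leA \SUB(H)$.
Take $\Gamma$ and $m$ from theorem~\ref{ThKnown}.
Neither $\SSP(\Gamma)$ nor $\TAP_m$ is affinely equivalent to a face of $\SUB(H)$.

By theorem~\ref{ThMinor}, $H$ has no $K_t$ minor with $t = 2k(k+3)$.
A graph with $v$ vertices and no $K_t$ minor has $O(v t \sqrt{\log t})$
edges~\cite{Kostochka, Thomason}.
So the sparsity condition of theorem~\ref{ThHubs} holds with $\delta \le \poly(k)$.
Define $D$, $Z$ and $W$ as in that theorem.

By theorem~\ref{ThConn} and lemma~\ref{LemHub}(b), every component of $H - Z$
has at most $\poly(k)$ vertices.
By theorem~\ref{ThComp} and the same lemma, there are $O(k^2)$ components
of each order $f \ge 3$. Hence $|W| \le \poly(k)$.
Now theorem~\ref{ThHubs} gives $|Z| \le \poly(k)$.
By theorem~\ref{ThTypes}, the isolated edges of $H - Z$ have at most $\poly(k)$
types. These edges have no neighbors in $W$.
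So the set $Z \cup W$ shows that $\kappa(H) \le \poly(k)$.
This is less than $k^C$ for a suitable $C$ and all $k \ge 2$.
\end{proof}

\begin{proof}[Proof of corollary~\ref{CorMain}]
Part (a) follows from theorems~\ref{ThMain} and~\ref{ThAlg}.

For (b), fix a polynomial reduction from 3-satisfiability that produces
polynomially bounded weights.
Consider formulas in $v$ variables without repeated clauses.
The patterns produced from them have $v^{O(1)}$ vertices.
Let $t$ be the largest value of $\kappa$ among these patterns.
Amplifying the algorithm of theorem~\ref{ThAlg} and fixing its random bits,
we get circuits of size $v^{O(t+1)}$ for these formulas.
So $t \ge v^{\varepsilon/2}$ for all large $v$.
Given $k$, take $v = k^{O(1)}$ with $t \ge k^C$ and apply theorem~\ref{ThMain}.
\end{proof}

\section{Resume}
\label{sec:Resume}

The family $\BQP$ cannot be replaced by a richer one in our results.
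Indeed, $\kappa(K_n) = n - 2$ for $n \ge 3$, and the problem for cliques
is strongly NP-hard.
But $\SUB(K_n)$ is affinely equivalent to the face of $\BQP_{2n}$ on which
$(\sum_i z_i - n)^2$ vanishes.
Hence, under the assumption of corollary~\ref{CorMain}(b), a family $P$ is
affinely reduced to $\SUB(\cH)$ for every strongly NP-hard class $\cH$
if and only if $P \propto_A \BQP$.

The following consequences need no complexity assumption.
\begin{enumerate}
\item $\BQP_k \leA \SUB(H)$ for every regular graph $H$ of degree $d \ge 2$
with $n \ge 3k^C$ vertices. Indeed, any set $Z$ in the definition of $\kappa$
satisfies $(n - |Z|)(d-1) \le d|Z|$, so $\kappa(H) \ge n/3$.
\item Let $\cH$ consist of the patterns in a hereditary class of graphs.
Then either $\BQP \propto_A \SUB(\cH)$, or the problem with polynomially bounded
integer weights is solvable in randomized polynomial time.
Indeed, if $\kappa$ is unbounded on $\cH$, then so is the number $t$ of disjoint
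three-vertex paths in a pattern. Such paths induce a pattern with $3t$ vertices
and $\kappa \ge t$.
\item Take $q$ vertices and $2^q$ disjoint edges, and join one end of each edge
to its own subset of the $q$ vertices.
This pattern becomes a matching after deleting fewer than $\log_2 n$ vertices.
Still, $\BQP_k \leA \SUB(H)$ with $k = n^{\Omega(1)}$ by theorem~\ref{ThTypes}.
\end{enumerate}
Whenever $\BQP_k \leA \SUB(H)$, the face lattice of $\SUB(H)$ contains that
of $\BQP_k$. Its graph then has a clique of size $2^k$~\cite{Padberg},
and its extension complexity is at least $1.5^k$~\cite{KW}.

We have not tried to optimize $C$, and two questions remain unanswered here.
First, we use $N \ge 2n$. Some condition of this kind is necessary,
since $\SUB_n(K_n)$ is a point, and we do not determine the faces for $N = n$.
Second, for small $\kappa(H)$ we give an algorithm, but we do not prove
an unconditional upper bound on the size of Boolean quadratic faces.

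\end{document}
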